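\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ch}{\mathtt{Ch}}
\newcommand{\om}{\overline{m}}

\title{A Simpler Analysis of Incentive-Compatible Bandits\\ in Many-to-One Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a matching market often have to learn their preferences from the rewards of repeated matches. For many-to-one markets with responsive preferences, Kong and Li (2024) introduce the adaptively explore-then-deferred-acceptance (AETDA) algorithm. Their main theorem bounds its player-optimal stable regret by $O(N\min\set{N,K}C\log T/\Delta^2)$, for $N$ players, $K$ arms, total capacity $C$, horizon $T$ and preference gap $\Delta$. We give a short proof that counts samples and never compares the algorithm with offline deferred acceptance. It applies to every round-robin schedule with the sampling property used in the original analysis, and it removes the factor $\min\set{N,K}$ from the logarithmic term. If exploring players simply retry after a rejection, the bound becomes $O(NK\log T/\Delta^2)$. The schedule does need attention: the rotation originally suggested can lack the sampling property and incur linear regret when capacities exceed one, and we give a one-line repair. We also prove incentive compatibility in full, and we extend the player-optimal bound to centralized markets with substitutable preferences.
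\end{abstract}

\section{Introduction}

Many-to-one matching markets describe settings such as hiring and college admission, where one side has several places to fill \citep{gale1962,roth1990}. When the applicants (players) do not know how much they like the institutions (arms), they can find out by being matched repeatedly. Each player then faces a bandit problem in which its competitors decide which samples it can get. The player-optimal stable regret compares its reward with that of its best partner in any stable matching.

\citet{kong2024} propose the AETDA algorithm for this problem. A player explores until it recognizes its best available arm, and then stays there until it is displaced. Their main theorem (their Theorem~2) is a regret bound of $O(N\min\set{N,K}C\log T/\Delta_{\om}^2)$, and a companion result (their Theorem~3) gives incentive compatibility. The regret proof views AETDA as an online run of deferred acceptance (DA), bounds the number of DA steps, and pays for a full learning period in each step. Collisions and exploration are treated separately.

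In this paper, we replace that analysis with two observations.
\begin{enumerate}
\item A player never loses a stable arm from its available set. So a round in which nobody explores causes no regret to anybody.
\item Samples are never discarded, and a player stops exploring once each of its available arms has $L=O(\log T/\Delta_{\om}^2)$ samples. So few rounds contain an explorer.
\end{enumerate}
The resulting proof needs no correspondence with offline DA, no bound on the number of DA steps, and no count of collisions. It does not even need to show that the algorithm reaches a stable matching. It also gives better bounds (Table~\ref{tab}) and carries over to substitutable preferences, for which \citet{kong2024} leave player-optimal regret open.

One correction is unavoidable. The pseudocode of AETDA asks for round-robin exploration, and the original proof uses the property that an explorer is matched with each available arm once in every $C$ rounds. We prove the theorem for every schedule with this property. The particular rotation suggested by \citet{kong2024} has it in one-to-one markets. With larger capacities that rotation must be adjusted, since otherwise the theorem is false (Proposition~\ref{prop}). No assumption on the market is added, and the gap, the confidence bounds and the deletion rule are unchanged.

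\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
 & Regret bound & Setting\\
\midrule
\citet{kong2024} & $O(N\min\set{N,K}C\log T/\Delta_{\om}^2)$ & responsiveness, covering schedule\\
\midrule
Theorem~\ref{thm:regret}(a) & $O(NC\log T/\Delta_{\om}^2+N\min\set{N,K}C)$ & responsiveness, covering schedule\\
Theorem~\ref{thm:regret}(b) & $O(NK\log T/\Delta_{\om}^2)$ & responsiveness, retry schedule\\
Theorem~\ref{thm:sub} & $O(NK\log T/\Delta_{\om}^2)$ & substitutability, retry schedule\\
\bottomrule
\end{tabular}
\caption{Player-optimal stable regret of centralized AETDA. The gap is given in Definition~\ref{def:gap} and the schedules in Definition~\ref{def:schedule}. Note that $K\le C$.}
\label{tab}
\end{table}

\section{Related Work}

DA and its optimality for the proposing side are due to \citet{gale1962}. \citet{kelso1982} and \citet{roth1984} extend the theory to substitutable preferences. Our first observation is their argument that no stable partner is ever rejected, applied directly to the learning algorithm. \citet{dubins1981} and \citet{roth1982} show that a proposer cannot gain by manipulating DA. Our incentive proof follows the standard route to that result, the blocking lemma of Hwang and of \citet{gale1985}; see also \citet{roth1990}.

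The regret analysis of matching markets begins with \citet{liu2020}, whose analysis of centralized UCB already charges bad rounds to the sample counts of player--arm pairs. In one-to-one markets, \citet{kong2023} obtain $O(K\log T/\Delta^2)$ player-optimal regret, and \citet{kongwang2024} obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. \citet{basu2025} bounds player-pessimal regret by counting the rounds in which the whole market explores. \citet{kong2025} obtain $O(NK\log T/\Delta^2)$ stable regret in the presence of ties with an arm-guided algorithm. Choosing the least-sampled candidate, as our retry schedule does, is a familiar device that appears there and in \citet{hosseini2024} and \citet{wang2025}. These works concern other algorithms, and their definitions of $\Delta$ vary.

The many-to-one problem is introduced by \citet{wang2022}. The closest work is \citet{kong2024}, from which we take the model, the algorithm and the standard confidence-interval calculation. We know of no other proof of their theorem. Our contribution is to show that a direct sample count suffices for AETDA, although exploring and non-exploring players compete for the same places.

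\section{Setting}

There are players $\cN=\set{p_1,\dots,p_N}$, arms $\cK=\set{a_1,\dots,a_K}$ and a horizon $T$, with $K,T\ge2$. In subscripts we identify an arm with its index. Player $p_i$ has unknown, pairwise distinct values $\mu_{i,j}\in(0,1]$ for the arms and prefers larger values. Being unmatched has value $\mu_{i,\emptyset}=0$.

From a set $P$ of proposers, arm $a_j$ accepts a subset $\ch_j(P)$. Under \emph{responsiveness}, $a_j$ has a strict ranking of the players and a capacity $C_j\ge1$, and $\ch_j(P)$ consists of the $\min\set{C_j,|P|}$ highest-ranked members of $P$. Let $C=\sum_jC_j$.

In round $t$, each player proposes to at most one arm. Let $\bar A_i(t)$ be the arm that accepts $p_i$, or $\emptyset$ if there is none, and let $X_i(t)$ be the reward of $p_i$. An unmatched player receives $0$. The successive rewards of $p_i$ from $a_j$ are independent $1$-subgaussian variables with mean $\mu_{i,j}$, independent of those of other pairs.

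A matching $m$ assigns $m_i\in\cK\cup\set{\emptyset}$ to each $p_i$ so that $\ch_j(m^{-1}(a_j))=m^{-1}(a_j)$ for every $j$. A pair $(p_i,a_j)$ \emph{blocks} $m$ if $p_i$ prefers $a_j$ to $m_i$ and $p_i\in\ch_j(m^{-1}(a_j)\cup\set{p_i})$. A matching with no blocking pair is \emph{stable}. Under responsiveness, stable matchings exist \citep{gale1962}. If $N\le C$, they match every player, because an unmatched player and an arm with a vacancy would block.

A \emph{stable arm} of $p_i$ is its arm in some stable matching, and $\om_i$ is its best stable arm. The player-optimal stable regret is
\[
\overline R_i(T)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,\om_i}-X_i(t)\big)\Big].
\]

\begin{definition}\label{def:gap}
Let $\Delta_{\om}$ be the minimum of $\mu_{i,j}-\mu_{i,j'}$ over all $i,j,j'$ with $\mu_{i,j}\ge\mu_{i,\om_i}$ and $\mu_{i,j}>\mu_{i,j'}$. Let $L=\lfloor96\log T/\Delta_{\om}^2\rfloor+1$.
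\end{definition}

The minimum is attained at two consecutive arms in some player's ranking, so this is exactly the gap $\Delta_{\om}$ of \citet{kong2024}. The algorithm knows neither $\Delta_{\om}$ nor $L$.

\section{The AETDA Algorithm}

Algorithm~\ref{alg} restates AETDA. Player $p_i$ has an available set $S_i$ and a report $\opt_i$. It is an \emph{explorer} if $\opt_i=-1$, which corresponds to the flag $E_i=\mathrm{True}$ of \citet{kong2024}. Otherwise it is \emph{focused}, and it keeps its report until that arm is deleted from $S_i$.

Let $T_{i,j}$ be the number of matches of $p_i$ with $a_j$ so far, and let $\hat\mu_{i,j}$ be their mean reward. The bounds $\ucb_{i,j}$ and $\lcb_{i,j}$ are $\hat\mu_{i,j}\pm\sqrt{6\log T/T_{i,j}}$, or $\pm\infty$ if $T_{i,j}=0$.

\begin{algorithm}[ht]
\caption{centralized AETDA \citep{kong2024}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S_i=\cK$ and $\opt_i=-1$ for all $i$.
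\FOR{$t=1,\dots,T$}
\STATE \emph{Propose.} Each focused $p_i$ proposes to $\opt_i$. Each explorer $p_i$ follows a round-robin schedule on $S_i$. Accepted players update their estimates.
\STATE \emph{Test.} Each explorer $p_i$ sets $\opt_i=a_j$ if some $a_j\in S_i$ has $\lcb_{i,j}>\ucb_{i,j'}$ for all other $a_{j'}\in S_i$.
\STATE \emph{Report.} The platform forms $H_j=\set{p_i:\opt_i=a_j}$ for every $j$.
\STATE \emph{Delete.} For all $p_i$ and $a_j\in S_i$ with $p_i\notin\ch_j(H_j\cup\set{p_i})$, remove $a_j$ from $S_i$, and reset $\opt_i$ to $-1$ if it was $a_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under responsiveness, the last step deletes $a_j$ from $S_i$ exactly when at least $C_j$ members of $H_j$ outrank $p_i$ at $a_j$.

\paragraph{Round-robin schedules.}
A schedule tells each explorer $p_i$ to propose to some arm of $S_i$ or to skip the round. We consider two kinds.

\begin{definition}\label{def:schedule}
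A schedule is \emph{covering} if a player who explores for $C$ consecutive rounds is matched at least once with every arm that is available to it throughout those rounds. In the \emph{retry schedule}, an explorer $p_i$ proposes to the arm of $S_i$ with the smallest $T_{i,j}$, breaking ties by index.
\end{definition}

The retry schedule is the round-robin that moves to the next available arm only after an acceptance. It needs no coordination among explorers.

Covering is the property that the proof of \citet{kong2024} relies on. To obtain it, they split each arm $a_j$ into $C_j$ seats and rotate the players through the $C\ge N$ seats from distinct starting points. An explorer proposes to the owner of its current seat if that arm is available to it. However, focused players also occupy places, so two explorers who meet at an arm may compete for the last one.

\begin{proposition}\label{prop}
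Let $N=90$, $K=3$ and $C_1=C_2=C_3=30$. For every ordering of the seats, there is a responsive market with $\Delta_{\om}\ge0.05$ in which this rotation gives some player regret $\Omega(T)$.
\end{proposition}

The repair is to \emph{let explorers propose only at the first seat of each arm}. Two explorers then never meet, so Lemma~\ref{lem:accept} shows that all their proposals are accepted and the schedule is covering. In one-to-one markets the repair changes nothing.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:regret}
Assume responsiveness and $N\le C$. If all players follow Algorithm~\ref{alg}, then for every $p_i$,
\begin{itemize}
\item[(a)] $\overline R_i(T)\le NC(L+\min\set{N,K})+2NK/T$ under any covering schedule;
\item[(b)] $\overline R_i(T)\le NK(L+1)+2NK/T$ under the retry schedule.
\end{itemize}
In particular, in both cases $\overline R_i(T)\le O\big(N\min\set{N,K}C\log T/\Delta_{\om}^2\big)$.
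\end{theorem}

The incentive guarantee of \citet{kong2024} concerns a player's final matched arm, that is, the arm it holds once exploration has ended. Call a round \emph{settled} if nobody explores in it. With truthful reports, a settled round brings no new report or deletion, so its matching repeats until the horizon. Misreports could empty the available set of a truthful player. Such a player stops proposing and no longer counts as an explorer.

\begin{theorem}[Incentive compatibility]\label{thm:ic}
Assume responsiveness and $N\le C$, and fix any schedule. Let one player $p_d$ report an arbitrary $\opt_d\in\cK\cup\set{-1}$ in each round, while the others follow Algorithm~\ref{alg}. With probability at least $1-2NK/T^2$, every settled round $t$ satisfies $\mu_{d,\bar A_d(t)}\le\mu_{d,\om_d}$, with equality if $p_d$ is always truthful.
\end{theorem}

Thus misreporting cannot improve the final matched arm. This includes withdrawing an earlier report, a move that has no counterpart in offline DA. Like the original guarantee, the theorem makes no claim about rewards collected in unsettled rounds.

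Appendix~\ref{app:regret} contains the whole proof of Theorem~\ref{thm:regret}. Theorem~\ref{thm:ic} and Proposition~\ref{prop} are proved in Appendices~\ref{app:ic} and~\ref{app:example}.

\section{AETDA for Substitutability}

Now let each arm have a strict preference over sets of players, and let $\ch_j(P)$ be its favorite subset of $P$. Then
\begin{equation}\label{eq:cons}
\ch_j(P)\subseteq Q\subseteq P\quad\Longrightarrow\quad\ch_j(Q)=\ch_j(P).
\end{equation}
The preference is \emph{substitutable} if an accepted player stays accepted when other proposers leave:
\begin{equation}\label{eq:sub}
Q\subseteq P\quad\Longrightarrow\quad\ch_j(P)\cap Q\subseteq\ch_j(Q).
\end{equation}
As in \citet{kong2024}, we take every player to have a stable arm, so that $\om_i$ is defined.

For these markets, \citet{kong2024} bound the player-pessimal regret of a decentralized algorithm. They ask about player-optimal regret and point out that uniform exploration is hard to arrange. Our count needs much less than uniform exploration: it suffices that one explorer is accepted per round. This answers their question in the centralized setting.

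\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:sub}
Under substitutability, Algorithm~\ref{alg} with the retry schedule gives every player
\[
\overline R_i(T)\le NK(L+1)+1+2NK/T=O\big(NK\log T/\Delta_{\om}^2\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sub}.

\section{Conclusion}

The regret bound for AETDA follows from the facts that stable arms are never deleted and samples are never lost. This argument also sharpens the bound, shows what the exploration schedule must provide, and extends to substitutable preferences.

Like the formal statements about AETDA in \citet{kong2024}, our theorems concern the centralized algorithm. We have not analyzed the phased decentralized variant that they sketch. A decentralized version of Theorem~\ref{thm:sub} is a natural next question.

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

The average of $n$ independent $1$-subgaussian variables deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$ \citep[Corollary~5.5]{lattimore2020}. Draw the reward sequence of each pair in advance. Let $\cF$ be the event that, for some $i,j$ and $n\le T$, the average of the first $n$ rewards of $(p_i,a_j)$ differs from $\mu_{i,j}$ by more than $\sqrt{6\log T/n}$. A union bound gives $\mathbb P(\cF)\le NKT\cdot2T^{-3}$. Outside $\cF$, we always have $\lcb_{i,j}\le\mu_{i,j}\le\ucb_{i,j}$.

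In a settled round, $p_i$ is accepted by $\opt_i$ (Lemma~\ref{lem:accept}). Outside $\cF$, this arm is at least as good as $\om_i$ (Lemma~\ref{lem:invariant}). Any other round costs at most $1$. So, writing $U$ for the number of unsettled rounds,
\begin{equation}\label{eq:main}
\overline R_i(T)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,\om_i}-\mu_{i,\bar A_i(t)}\big)\Big]
\le\mathbb E\big[U\,\mathbf 1_{\neg\cF}\big]+T\,\mathbb P(\cF)
\le\mathbb E\big[U\,\mathbf 1_{\neg\cF}\big]+\frac{2NK}{T}.
\end{equation}
The equality holds because $\bar A_i(t)$ is determined before the reward of round $t$ is seen. Lemma~\ref{lem:count} bounds $U$ and gives (a) and (b). The last assertion follows from $K\le C$ and $L=O(\log T/\Delta_{\om}^2)$.\qed

\begin{lemma}\label{lem:accept}
If $p_i$ proposes to $a_j\in S_i$, it is accepted unless an explorer who outranks it at $a_j$ also proposes to $a_j$.
\end{lemma}

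\begin{proof}
Nobody is focused in round $1$. In a later round, the players focused on $a_j$ belong to the set $H_j$ of the previous round. Fewer than $C_j$ of them outrank $p_i$, since $a_j$ was not deleted from $S_i$.
\end{proof}

\begin{lemma}\label{lem:invariant}
Outside $\cF$, the following hold for every $p_i$ throughout the run.
\begin{itemize}
\item[(i)] If $\opt_i\ne-1$, then $\opt_i$ is the best arm of $p_i$ in $S_i$.
\item[(ii)] $S_i$ contains every stable arm of $p_i$.
\item[(iii)] A test by $p_i$ succeeds if $T_{i,j}\ge L$ for all $a_j\in S_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The confidence intervals contain the true values, so only the best arm of $S_i$ can pass the test. It remains the best until it is deleted, because $S_i$ only shrinks.

(ii) Fix a stable matching $m$, and consider the first round in which some $p_i$ loses $a_j=m_i$. Then $C_j$ members of $H_j$ outrank $p_i$. Since $p_i$ takes one of the $C_j$ places of $a_j$ in $m$, one of these members, $p_{i'}$, has $m_{i'}\ne a_j$. When $H_j$ was formed, $m_{i'}$ was still in $S_{i'}$, so $p_{i'}$ prefers $a_j$ to $m_{i'}$ by (i). Thus $(p_{i'},a_j)$ blocks $m$, a contradiction.

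(iii) By (ii), the best arm $a_j$ of $S_i$ is at least as good as $\om_i$. It therefore leads every other $a_{j'}\in S_i$ by at least $\Delta_{\om}$. With $L$ samples, a confidence radius is below $\Delta_{\om}/4$, so
\[
\lcb_{i,j}>\mu_{i,j}-\Delta_{\om}/2\ge\mu_{i,j'}+\Delta_{\om}/2>\ucb_{i,j'}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Outside $\cF$, we have $U\le NC(L+\min\set{N,K})$ under a covering schedule and $U\le NK(L+1)$ under the retry schedule.
\end{lemma}

\begin{proof}
A player explores in \emph{spells} of consecutive rounds, each ended by a successful test or by the horizon. Every spell of $p_i$ after the first follows the deletion of $\opt_i$, an arm better than $\om_i$ by Lemma~\ref{lem:invariant}. In a stable matching that gives $\om_i$ to $p_i$, each better arm holds some other player. So there are fewer than $\min\set{N,K}$ such arms, and $p_i$ has at most $\min\set{N,K}$ spells.

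\emph{Covering schedule.} Cut each spell of $p_i$ into blocks of $C$ rounds, the last of which may be shorter. A block that is not the last of its spell samples every arm that is still available and ends with a failed test. By Lemma~\ref{lem:invariant}(iii), there are fewer than $L$ such blocks in all spells together. Hence $p_i$ explores in at most $C(L+\min\set{N,K})$ rounds. Sum over $i$.

\emph{Retry schedule.} In an unsettled round, take an arm $a_j$ to which some explorer proposes. The highest-ranked such explorer $p_i$ is accepted, by Lemma~\ref{lem:accept}. If $T_{i,j}<L$ before the round, a counter below $L$ increases, which can happen $NKL$ times in total. Otherwise every arm of $S_i$ has at least $L$ samples, because $a_j$ has the fewest. Then a spell ends by Lemma~\ref{lem:invariant}(iii), which can happen at most $NK$ times.
\end{proof}

\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

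Work outside $\cF$, an event that does not depend on the reports. Let $m$ be the matching of a settled round, and suppose that $p_d$ prefers $m_d$ to $\om_d$. By Lemma~\ref{lem:block} below, there are players $p_i\ne p_d$ and $p_{i'}$ such that $p_i$ prefers $a_j=m_{i'}$ to $m_i$ and outranks $p_{i'}$ at $a_j$.

Lemmas~\ref{lem:accept} and~\ref{lem:invariant}(i) hold for the truthful player $p_i$ whatever $p_d$ reports. So $m_i$ is the best arm of $S_i$, or $S_i$ is empty. In either case, $a_j$ was deleted from $S_i$ in an earlier round. In that round, $C_j$ members of $H_j$ outranked $p_i$, and hence also $p_{i'}$, so $a_j\notin S_{i'}$ from then on. Truthful players propose only to available arms, so $p_{i'}=p_d$.

Now, whenever the top $C_j$ members of $H_j$ outrank $p_d$, they are truthful and do not lose $a_j$. In the next round they propose to $a_j$ and belong to $H_j$ again. By induction, $a_j$ never accepts $p_d$ after the deletion, which contradicts $m_d=a_j$.

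If $p_d$ is truthful, Lemmas~\ref{lem:accept} and~\ref{lem:invariant} give the reverse inequality.\qed

\medskip
The next lemma is a case of the classical blocking lemma \citep{gale1985}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:block}
Assume responsiveness and $N\le C$. Let $m$ be a matching in which $p_d$ prefers $m_d$ to $\om_d$. Then some $p_i\ne p_d$ prefers an arm $a_j$ to $m_i$ and outranks a member of $m^{-1}(a_j)$ at $a_j$.
\end{lemma}

\begin{proof}
Run offline DA one proposal at a time: a player who is not held proposes to its best arm that has not rejected it, and an arm over capacity rejects its lowest-ranked player. After rejecting a player, an arm stays full of higher-ranked players. Since $N\le C$, nobody is rejected by all arms, and the run ends in a stable matching $m^*$ that matches everyone.

Let $W$ be the set of players who prefer $m$ to $m^*$, and let $A=m(W)\subseteq\cK$. Then $p_d\in W$, and each $p_w\in W$ is rejected by $m_w$ during the run. Suppose the conclusion fails. We claim:
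\begin{quote}
$(*)$ If $p_w\in W$ and $a=m_w$ holds a player $p_i\notin W$ after rejecting $p_w$, then $m_i=m_i^*=a$.
\end{quote}
Indeed, $p_i$ outranks $p_w$ at $a$, and $\mu_{i,a}\ge\mu_{i,m_i^*}\ge\mu_{i,m_i}$. A strict inequality would give the conclusion.

Each $a\in A$ is full in $m^*$, and by $(*)$ its members outside $W$ stay with it in $m$. So it holds at least as many members of $W$ in $m^*$ as in $m$. Summing over $A$ gives $m^*(W)\subseteq A$.

Consider the last proposal made by a member of $W$. It is never rejected, so it goes to an arm $a\in A$, say $a=m_w$ with $p_w\in W$. The proposer is not $p_w$, because $m_w^*\ne m_w$. Thus $p_w$ has already made its final proposal, and $a$ has already rejected it and is full. The new proposal therefore displaces some $p_i$. This player must propose again, so $p_i\notin W$ and $m_i^*\ne a$. This contradicts $(*)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

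The count for the retry schedule needs only the bound $K$ on the number of spells of a player. This bound holds because each new spell follows a deletion and $S_i$ never becomes empty. Apart from that, the proof of Theorem~\ref{thm:regret}(b) uses responsiveness only for the following three facts, which we now derive from \eqref{eq:cons} and \eqref{eq:sub}.

\emph{Stable arms are never deleted.} Fix a stable $m$ and consider the first round in which some $p_i$ loses $a_j=m_i$. Let $P=m^{-1}(a_j)$. Every $p\in H_j\setminus P$ prefers $a_j$ to its assignment in $m$, by Lemma~\ref{lem:invariant}(i) or because it is unmatched in $m$. Stability gives $p\notin\ch_j(P\cup\set p)$, so $p\notin\ch_j(P\cup H_j)$ by \eqref{eq:sub}. Hence $\ch_j(P\cup H_j)=\ch_j(P)=P$ by \eqref{eq:cons}. Now \eqref{eq:sub} gives $p_i\in\ch_j(H_j\cup\set{p_i})$, contradicting the deletion.

\emph{In a settled round, everyone is accepted.} In any round $t\ge2$, let $F$ be the set of players focused on $a_j$. It is contained in the previous round's $H_j$. Every proposer $p$ to $a_j$ kept this arm in the last deletion step, so \eqref{eq:sub} gives
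\begin{equation}\label{eq:survive}
p\in\ch_j(F\cup\set p).
\end{equation}
In a settled round the set of proposers is $F$, so they are all accepted.

\emph{In an unsettled round $t\ge2$, some explorer is accepted.} Let $a_j$ receive proposals from a nonempty set $E$ of explorers, and take $p\in E$. If $\ch_j(F\cup E)\subseteq F$, then \eqref{eq:cons} gives $\ch_j(F\cup\set p)=\ch_j(F\cup E)\subseteq F$, contradicting \eqref{eq:survive}.

Counting round $1$ separately, the argument of Lemma~\ref{lem:count} gives $U\le NK(L+1)+1$ outside $\cF$. The theorem follows from \eqref{eq:main}.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:example}

\emph{The market.} The rotation has period $90$. Choose disjoint sets $G_1,G_2$ of $16$ players each such that, for $j=1,2$, some member of $G_j$ is at a seat of $a_j$ in every round. Such sets exist, since a uniformly random choice fails with probability at most $2\cdot90\cdot(2/3)^{16}<1$. Split the other players into sets $F_1,F_2$ of size $29$.

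For $j=1,2$, arm $a_j$ ranks $F_j$ first, then $G_j$, then the rest. The remaining rankings are arbitrary. Rewards are deterministic. Members of $F_j$ value $a_j$ at $1$ and the other two arms at $0.1$ and $0.05$. Members of $G=G_1\cup G_2$ value $(a_1,a_2,a_3)$ at $(1,0.95,0.1)$. All gaps are at least $0.05$.

\emph{The run.} Let $r(n)=\sqrt{6\log T/n}$. For large $T$, choose a multiple $n_0$ of $30$ with $0.5\le r(n_0)\le0.6$. Until a member of $G$ passes a test, we have $H_1\subseteq F_1$, $H_2\subseteq F_2$ and $H_3=\emptyset$, and nothing is deleted. The first member of $G$ to pass needs radii below $0.05$ at both $a_1$ and $a_2$. It thus needs more than $100n_0$ samples of each.

During the first $3n_0$ rounds, all radii are at least $0.5$ and no test succeeds. Every proposal is accepted, and every counter reaches $n_0$. A member of $F_j$ is always accepted by $a_j$. If it is still exploring in round $27n_0$, it then has $9n_0$ samples of $a_j$. Its lower bound for $a_j$ is at least $0.8$ and its other upper bounds are at most $0.7$, so it passes the test.

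After round $27n_0$, as long as no member of $G$ has passed, $a_j$ receives proposals in every round from all $29$ members of $F_j$ and from a member of $G_j$. It therefore accepts nobody from $G_{3-j}$. Every member of $G$ thus has its counter for $a_1$ or $a_2$ stuck at no more than $27n_0$. By induction, none of them ever passes.

\emph{The regret.} Let $p_i$ be the member of $G_1$ ranked highest by $a_1$. It is among the top $30$ players of its favorite arm, so $\om_i=a_1$ and no round gives it negative regret. It proposes to $a_3$ in $30$ rounds of every period and loses at least $0.9$ each time. Hence $\overline R_i(T)\ge27\lfloor T/90\rfloor$.\qed

\end{document}
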